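# A Reflection Proof of the $T^{2/3}$ Regret Bound for Smooth Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Saha and Tewari (2011) showed that one-point gradient estimates, combined with a self-concordant barrier, give expected regret $O(T^{2/3}(\log T)^{1/3})$ against smooth convex losses. The proofs we know construct a surrogate loss, identify its gradient by Stokes' theorem, and then compare the surrogate with the true loss. We remove all three steps by pairing each random direction with its mirror image. The rest of the argument is calculus in one variable. We obtain the stated constant 3 for the same algorithm, without the additive $\sqrt T$ term, whenever the original tuning is admissible. For nearly linear losses the published inequality can fail, and the same proof gives a corrected bound.

## 1 INTRODUCTION

In bandit online convex optimization, a learner repeatedly picks a point of a convex set and is told only the value of an unknown convex loss at that point. Its regret over $T$ rounds is its total loss minus that of the best fixed point. Kleinberg (2004) and Flaxman et al. (2005) obtained regret $O(T^{3/4})$. For linear losses, Abernethy et al. (2008) reached $O(\sqrt{T\log T})$ by exploring inside the ellipsoids of a self-concordant barrier. Saha and Tewari (2011) combined this geometry with the estimator of Flaxman et al. and obtained the exponent $2/3$ for smooth losses.

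More elaborate methods now achieve regret $\sqrt T$ up to logarithmic and dimension factors (Bubeck et al., 2021; Bakhtiari et al., 2026). The algorithm of Saha and Tewari remains a basic example in the subject, and we ask how little is needed to analyze it.

### 1.1 Our Contributions

Our main observation is that the mean of the gradient estimate never has to be computed. The analysis needs only a lower bound on its component along one direction, from the comparator to the current iterate. If the loss has slope at least $m$ in that direction throughout the exploration ellipsoid, then a reflection shows that the estimated slope is at least $m$ on average. Convexity and smoothness supply a suitable $m$ in one line.

This gives a short proof of the main theorem of Saha and Tewari that evaluates the losses only on the action set. We import no estimation lemma and no regret bound, and we prove the barrier inequalities that we use.

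## 2 PRELIMINARIES

The set $K\subset\mathbb R^d$ is compact and convex, with nonempty interior and Euclidean diameter $\mathcal D$. We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^d$. Logarithms are natural.

### 2.1 Convexity and Smoothness

A differentiable function $f:K\to\mathbb R$ is *$H$-smooth* if its gradient is $H$-Lipschitz. If $f$ is also convex, integrating the gradient along a segment gives, for $w,x\in K$,

$$0\le f(x)-f(w)-\langle\nabla f(w),x-w\rangle\le \tfrac H2\|x-w\|^2. \tag{1}$$

### 2.2 Self-Concordant Barriers

A convex $C^3$ function $R:\operatorname{int}K\to\mathbb R$ is a *$\nu$-self-concordant barrier* if it tends to infinity at $\partial K$ and its restriction $\varphi$ to any line satisfies

$$|\varphi'''|\le 2(\varphi'')^{3/2},\qquad (\varphi')^2\le\nu\varphi''. \tag{2}$$

For bounded $K$, the Hessian of such a barrier is positive definite and $\nu\ge1$ (Nesterov, 2004, Chapter 4). The first fact is needed to state the algorithm, and the second affects only constants. The next lemma is classical (Nesterov and Nemirovski, 1994).

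**Lemma 1.** *Let $x\in\operatorname{int}K$, $A=(\nabla^2R(x))^{-1/2}$ and $e\in\mathbb S$.*

*(a) $x+A\mathbb B\subseteq K$. In particular, $\|Ae\|\le\mathcal D/2$.*

*(b) If $s\ge0$ and $w=x+sAe\in\operatorname{int}K$, then $R(w)\ge R(x)+\langle\nabla R(x),w-x\rangle+s-\log(1+s)$.*

*(c) If $w\in K$ and $0<\varepsilon\le1$, then $R((1-\varepsilon)w+\varepsilon x)\le R(x)+\nu\log(1/\varepsilon)$.*

*Proof.* Let $\varphi(s)=R(x+sAe)$ for $0\le s<b$, where the ray meets $\partial K$ at $s=b$. By (2), the function $(\varphi'')^{-1/2}$ is 1-Lipschitz. It equals 1 at $s=0$, so

$$1-s\le\varphi''(s)^{-1/2}\le1+s .$$

If $b<1$, the left inequality keeps $\varphi''$, and hence $\varphi$, bounded up to the boundary. This is impossible, which proves (a). Integrating $\varphi''\ge(1+s)^{-2}$ twice proves (b).

The second condition in (2) says that the positive function $P=e^{-R/\nu}$ is concave. Hence $P((1-\varepsilon)w+\varepsilon x)\ge\varepsilon P(x)$ for interior $w$, and by continuity for all $w\in K$. This is (c). □

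### 2.3 One-point Slope Estimates

The following lemma takes the place of smoothing.

**Lemma 2 (Reflection).** *Let $F$ be differentiable on $\mathbb B$, and let $v\in\mathbb R^d$ and $m\in\mathbb R$ satisfy $\langle\nabla F,v\rangle\ge m$ throughout $\mathbb B$. For $u$ uniform on $\mathbb S$,*

$$d\,\mathbb E\big[F(u)\langle u,v\rangle\big]\ge m .$$

*Proof.* The case $v=0$ is trivial, so by scaling $v$ and $m$ we may assume $\|v\|=1$. The function $G(w)=F(w)-m\langle w,v\rangle$ is nondecreasing in the direction $v$. Therefore the mirror image $u'=u-2\langle u,v\rangle v$ satisfies

$$G(u)\langle u,v\rangle+G(u')\langle u',v\rangle=\big(G(u)-G(u')\big)\langle u,v\rangle\ge0 .$$

Since $u'$ is also uniform on $\mathbb S$, we get $\mathbb E[G(u)\langle u,v\rangle]\ge0$. This is the claim, because $\mathbb E\langle u,v\rangle^2=1/d$. □

The pairing is the two-point case of Chebyshev's inequality for similarly ordered functions, applied on each chord parallel to $v$.

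### 2.4 Bandit Feedback and Regret

Convex losses $f_1,\dots,f_T$ on $K$ are fixed in advance. In round $t$ the learner chooses a random $y_t\in K$ and observes $f_t(y_t)$. If $x_\star$ minimizes $\sum_tf_t$ over $K$, the expected regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(f_t(y_t)-f_t(x_\star)\big).$$

## 3 EARLIER ANALYSES

Saha and Tewari average each loss over an ellipsoid. They use the Stokes identity of Flaxman et al. to show that their estimate is unbiased for the gradient of this average. They then split the regret into four sums and quote a regret bound of Abernethy and Rakhlin (2009) for the last one. Hazan and Levy (2014) and Cheng et al. (2026) use the same smoothing in related settings, and Hu et al. (2016) abstract it as a biased gradient oracle.

This route has a technical drawback. The ellipsoid fits inside $K$ around the iterate, but the average is also evaluated at the comparator, where the ellipsoid may leave $K$.

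The simplest complete treatment we know is that of Lattimore (2024, Chapter 6), which uses an optimistic surrogate. That proof still has to construct the surrogate, compute its gradient and bound its approximation error, before applying a general theorem on follow-the-regularized-leader.

The closest relative of our one-round inequality (7) is equation (13) of He and Zhang (2026). They bound the played loss and the linear term together for one-point gradient descent, and obtain a $T^{3/4}$ rate for bounded convex losses. Their argument uses the divergence theorem.

Lemma 2 could also be deduced from the Stokes identity. What we have not found in earlier work is that this weaker, elementary statement suffices. We claim no novelty for the other ingredients, which are credited where they appear.

## 4 ALGORITHM AND REGRET BOUND

> **Algorithm 1** (Saha and Tewari, 2011)
>
> Parameters: $\eta>0$, $\delta\in(0,1]$, and a $\nu$-self-concordant barrier $R$.
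>
> For $t=1,\dots,T$:
>
> 1. Set $x_t=\arg\min_x\big\{R(x)+\eta\sum_{j<t}\langle g_j,x\rangle\big\}$ and $A_t=(\nabla^2R(x_t))^{-1/2}$.
> 2. Draw a fresh uniform $u_t\in\mathbb S$ and play $y_t=x_t+\delta A_tu_t$.
> 3. Set $g_t=\frac d\delta f_t(y_t)A_t^{-1}u_t$.

Each $x_t$ is unique and interior, and $y_t\in K$ by Lemma 1(a). The original pseudocode leaves $x_1$ unspecified. We take the minimizer of $R$, as Abernethy et al. (2008) do. Section 6 shows that the start cannot be arbitrary.

**Theorem 3.** *Let $T\ge2$, and let $f_1,\dots,f_T$ be convex and $H$-smooth on $K$, with $|f_t|\le C$ for some $C>0$. For suitable $\eta$ and $\delta$, not depending on the loss sequence, Algorithm 1 satisfies $\mathrm{Reg}_T\le3M$, where*

$$M=\max\Big\{(H\nu\log T)^{1/3}(Cd\mathcal D)^{2/3}T^{2/3},\ \ Cd\sqrt{\nu T\log T}\Big\}.$$

*In particular, if $H\mathcal D^2\ge Cd\sqrt{\nu\log T/T}$, then*

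$$\mathrm{Reg}_T\le3(H\nu\log T)^{1/3}(Cd\mathcal D)^{2/3}T^{2/3}. \tag{3}$$

Theorem 3 of Saha and Tewari is (3) with $(2C/\mathcal D+\mathcal DH)\sqrt T$ added on the right. It states no condition on $H$, but its proof minimizes their equation (11) over $\delta$. The minimizer obeys the requirement $\delta\le1$ only when $H\mathcal D^2\ge\sqrt2\,Cd\sqrt{\nu\log T/T}$, and (3) covers that whole range. With no condition on $H$, the published inequality is false for every algorithm (Section 6).

## 5 PROOFS

We write $\mathbb E_t$ for expectation given $u_1,\dots,u_{t-1}$. All random quantities below are continuous functions of $(u_1,\dots,u_T)\in\mathbb S^T$, so they are integrable.

### 5.1 Proof of Theorem 3

Set

$$\lambda=\sqrt{\frac{\nu\log T}{T}},\qquad \delta=\min\Big\{1,\Big(\frac{Cd\lambda}{H\mathcal D^2}\Big)^{1/3}\Big\},\qquad \eta=\frac{\delta\lambda}{Cd},$$

with $\delta=1$ if $H=0$. These choices give

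$$M=\frac{Cd\lambda T}{\delta}=\frac{T\lambda^2}{\eta},\qquad H\mathcal D^2\delta^2T\le M. \tag{4}$$

If $\lambda>2/3$, then $\mathrm{Reg}_T\le2CT\le3M$. So assume $\lambda\le2/3$.

Let $z=(1-\frac1T)x_\star+\frac1Tx_1$, a deterministic interior point. Convexity gives $f_t(z)\le f_t(x_\star)+2C/T$. Together with Lemma 1(c), this yields

$$\mathrm{Reg}_T\le\mathbb E\sum_{t=1}^T\big(f_t(y_t)-f_t(z)\big)+2C,\qquad R(z)-R(x_1)\le\nu\log T=T\lambda^2. \tag{5}$$

**Bounding one round.** Put $\beta=H\mathcal D^2\delta^2/8$. By Lemma 1(a), every $w\in x_t+\delta A_t\mathbb B$ lies in $K$ and satisfies $\frac H2\|w-x_t\|^2\le\beta$. Expand $f_t$ around $w$, using the upper bound in (1) at $x_t$ and the lower bound at $z$. Subtracting gives

$$\langle\nabla f_t(w),x_t-z\rangle\ge f_t(x_t)-f_t(z)-\beta. \tag{6}$$

This is the familiar fact that a gradient at a nearby point is an approximate subgradient (see Devolder et al., 2014).

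Now take $F(u)=f_t(x_t+\delta A_tu)$ and $v=(\delta A_t)^{-1}(x_t-z)$. Since $A_t$ is symmetric, $\langle\nabla F,v\rangle$ is the left side of (6), and $d\,F(u_t)\langle u_t,v\rangle=\langle g_t,x_t-z\rangle$. Lemma 2 therefore gives

$$\mathbb E_t\langle g_t,x_t-z\rangle\ge f_t(x_t)-f_t(z)-\beta .$$

Also $\mathbb E_tf_t(y_t)\le f_t(x_t)+\beta$, by (1) and $\mathbb E_ty_t=x_t$. Hence

$$\mathbb E_tf_t(y_t)-f_t(z)\le\mathbb E_t\langle g_t,x_t-z\rangle+\tfrac14H\mathcal D^2\delta^2. \tag{7}$$

**Bounding the linear terms.** We track the minimum of the regularized objective, as is standard (Orabona, 2019, Chapter 7). Its change is controlled by the Newton decrement calculation (Boyd and Vandenberghe, 2004, §9.6.3), which we give in full. Let

$$\Phi_t(x)=R(x)+\eta\sum_{j<t}\langle g_j,x-x_j\rangle .$$

Then $\Phi_t-R$ is affine and $\nabla\Phi_t(x_t)=0$. Write any interior point as $x=x_t+sA_te$ with $s\ge0$ and $e\in\mathbb S$. Lemma 1(b) and the definition of $g_t$ give

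$$\Phi_t(x)\ge\Phi_t(x_t)+s-\log(1+s),\qquad \eta\langle g_t,x-x_t\rangle=\frac{\eta d}{\delta}f_t(y_t)\langle u_t,e\rangle\,s\ge-\lambda s .$$

Adding the two,

$$\Phi_{t+1}(x)-\Phi_t(x_t)\ \ge\ (1-\lambda)s-\log(1+s)\ \ge\ \lambda+\log(1-\lambda)\ \ge\ -\lambda^2 .$$

The middle step is $\log a\le a-1$ for $a=(1-\lambda)(1+s)$. The last step holds because $-(\lambda+\log(1-\lambda))/\lambda^2=\sum_{k\ge2}\lambda^{k-2}/k$ is increasing and is below 1 at $\lambda=2/3$.

So the minimum of $\Phi_t$ starts at $R(x_1)$ and falls by at most $\lambda^2$ per round. In particular, $\Phi_{T+1}(z)\ge R(x_1)-T\lambda^2$. Rearranging and using (5),

$$\eta\sum_{t=1}^T\langle g_t,x_t-z\rangle\le R(z)-R(x_1)+T\lambda^2\le2T\lambda^2. \tag{8}$$

**Putting it together.** Combining (5), (7) and (8), and then using (4),

$$\mathrm{Reg}_T\le\tfrac14H\mathcal D^2\delta^2T+\frac{2T\lambda^2}{\eta}+2C\le\tfrac94M+2C .$$

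For $T\ge5$ we have $M\ge C\sqrt{5\log5}>8C/3$, so $\mathrm{Reg}_T\le3M$.

**The horizons $T=2,3,4$.** This paragraph serves only to remove the term $2C$ in these three cases. Here $\lambda^2>\nu/3$, so $\nu<4/3$ and $3M>\sqrt3\,CT$. Write $x_\star=x_1+bA_1e$ with $b\ge0$ and $e\in\mathbb S$. Lemma 1(b) and (c), at the midpoint of $x_1$ and $x_\star$, give $\frac b2-\log(1+\frac b2)\le\nu\log2<1$. Thus $b<6$. Since $x_1-A_1e\in K$, convexity gives

$$f_t(x_1)-f_t(x_\star)\le \frac{2Cb}{1+b}<\frac{12}{7}C<\sqrt3\,C .$$

It therefore suffices to stay near $x_1$. Taking $\eta=\delta^2$ with $\delta$ small keeps every $y_t$ as close to $x_1$ as we wish, uniformly over the losses. Convex functions bounded by $C$ are uniformly Lipschitz near this interior point, so again $\mathrm{Reg}_T\le3M$. □

## 6 DISCUSSION

Smoothness and the diameter enter the proof only through $\beta$. Theorem 3 therefore holds unchanged when $H$ and $\mathcal D$ are measured in any norm.

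We close by justifying the two points at which our statement departs from the published one.

**Nearly linear losses.** Let $K=[-\mathcal D/2,\mathcal D/2]$, and let the losses either all equal $2Cx/\mathcal D$ or all equal $-2Cx/\mathcal D$. For any learner, one of these sequences causes expected regret at least $C$ in the first round, and later rounds contribute nonnegative amounts. With $H=0$ the published bound is $2C\sqrt T/\mathcal D$, which is less than $C$ once $\mathcal D>2\sqrt T$. By continuity it also fails for small $H>0$. Some correction, such as the second entry of $M$, is thus necessary.

**The starting point.** Let $K=[-1,1]$ and $R(x)=-\log(1-x^2)$, and fix parameters with $\eta C/\delta<1$. Take $f_1\equiv C$ and $f_t(x)=Cx$ for $t\ge2$, and let $x_1\to1$. On the event $u_1=-1$, which has probability $1/2$, we have $R'(x_2)=-\eta g_1\to+\infty$. Since $\sqrt{R''}/R'\to1$ at the right endpoint, each later round multiplies $R'(x_t)$ by at least $1-\eta C/\delta-o(1)$. On this event $y_2,\dots,y_T\to1$, so the expected regret is at least $C(T-1)-o(1)$.
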